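# How Many Extreme Points Make Sparsity Capra-Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone of $k$-sparse vectors of $\mathbb R^n$ is Capra-convex when the source norm is Euclidean, but not when it is the $\ell_1$ norm. We ask how many extreme points a unit ball needs if its norm is to make this cone Capra-convex while agreeing with $\ell_1$ on it. The top-$k$ norm does so with $2^n+2n$ extreme points. We show that $4n$ are enough up to a constant sparsity ratio $k/n$, and that at least $4n-2k$ are needed when $k\ge2$. We then establish a sharp threshold: the least number of extreme points is subexponential when $k/n$ stays below $0.2390\ldots$, and exponential when it stays above. Finally, among all source norms, the smallest possible number $2n$ can be reached precisely up to $k$ of order $n^{1/3}$.

**Keywords.** Capra-convex set; $\ell_0$ pseudonorm; Polyhedral norm; Null space property; Sharp threshold

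## 1 Introduction

Convex geometry entered sparse optimization through the $\ell_1$ ball. This polytope has only $2n$ vertices, and its low-dimensional faces consist of sparse vectors. The study of its projections, which began with centrally symmetric neighborly polytopes [16, 18], now underlies compressive sensing [10].

Abstract convexity gives a second approach, in which sparsity is represented exactly. Chancelier and De Lara proved that the $\ell_0$ pseudonorm is convex with respect to the Capra (constant along primal rays) coupling, for suitable source norms [2, 3]. With Le Franc and Rakotomandimby, they then characterized Capra-convex sets, and found that the flat parts of the unit sphere decide which cones qualify [6]. By their results, the $k$-sparse vectors form a Capra-convex set for every rotund ball. They do not for the $\ell_1$ ball.

This failure can be repaired without changing the norm of any $k$-sparse vector. Indeed, a vector is $k$-sparse exactly when its $\ell_1$ norm equals its top-$k$ norm, the sum of its $k$ largest absolute values. This identity is used by Gotoh, Takeda and Tono [11], and generalized in [4]. However, for $1<k<n$, the top-$k$ ball has $2^n+2n$ vertices [7]; see [5] for the geometry of related balls. This leads to the question:

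> how many extreme points does it take to make sparse vectors a Capra-convex set?

The rest of §1 gathers background material. In §2, we make the question precise, state the main results and relate them to neighborly polytopes. In §3, we examine three families of source norms. The longer proofs are in Appendix A.

### 1.1 Sparse vectors and polytopes

Throughout, $1\le k\le n-1$. For $x\in\mathbb R^n$, we write $\ell_0(x)=|\operatorname{supp}x|$, and we set
$$\ell_0^{\le k}=\{x\in\mathbb R^n:\ell_0(x)\le k\}.$$
For $I\subseteq[\![1,n]\!]=\{1,\dots,n\}$, the vector $x_I$ agrees with $x$ on $I$ and vanishes on the complement $I^c$. The canonical basis is $e_1,\dots,e_n$.

A *sign vector* $\sigma\in\{-1,0,1\}^n$ defines the face
$$F_\sigma=\{y\in[-1,1]^n: y_i=\sigma_i \text{ for all } i\in\operatorname{supp}\sigma\}$$
of the cube. We call a coordinate $y_i$ *saturated* if $|y_i|=1$. In the relative interior $\operatorname{ri}F_\sigma$, only the coordinates in $\operatorname{supp}\sigma$ are saturated.

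A subspace $N\subseteq\mathbb R^n$ has the *null space property* of order $k$ if $\|u_I\|_1<\|u_{I^c}\|_1$ for all $u\in N\setminus\{0\}$ and $|I|\le k$. With $\xi$ a standard Gaussian variable, we put
$$\alpha^*=\mathbb P\big(|\xi|>\sqrt{2\ln 2}\big)=0.2390\ldots$$

**Theorem 1.1** (Dwork, McSherry and Talwar [8]). *For every $\alpha\in(0,\alpha^*)$ there is $\gamma>0$ such that, for all large $n$, some subspace of $\mathbb R^n$ of dimension at least $\gamma n$ has the null space property of order $\lfloor\alpha n\rfloor$.*

The result is phrased in [8] as exact decoding by linear programming, which is equivalent [10, Chapter 4].

### 1.2 Background on Capra-convex sets

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, called the *source norm*. We denote its unit ball by $B$, its unit sphere by $S$ and its dual unit ball by $B_\star$. We set $\varrho(x)=x/\|x\|$ for $x\neq0$, and $\varrho(0)=0$.

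The Capra coupling is $(x,y)\mapsto\langle\varrho(x),y\rangle$. A set is *Capra-convex* if its indicator function equals its biconjugate for this coupling. We use this notion only through the following characterization.

**Theorem 1.2** ([6, Theorem 2.3]). *A set $K\subseteq\mathbb R^n$ is Capra-convex if and only if it is a cone and*
$$\varrho(K)=\overline{\operatorname{co}}\big(\varrho(K)\big)\cap\big(S\cup\{0\}\big).$$

Our norms are built from their dual balls. Suppose that $Q=-Q$ is a bounded neighborhood of $0$ defined by $m$ linear inequalities. Then the support function of $Q$ is a norm with $B_\star=Q$, and $B$ has at most $m$ extreme points.

## 2 Source norms with few extreme points

In §2.1, we define the norms under study. In §2.2, we bound their number of extreme points. In §2.3, we compare these bounds with earlier work.

### 2.1 Definition and characterization of admissible norms

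**Definition 2.1.** A source norm is *$k$-admissible* if it coincides with $\|\cdot\|_1$ on $\ell_0^{\le k}$ and makes $\ell_0^{\le k}$ a Capra-convex set. We denote by $v(n,k)$ the least number of extreme points of the unit ball of such a norm.

**Proposition 2.2.** *The following assertions are equivalent.*

*(i) The source norm is $k$-admissible.*

*(ii) For all $x$, we have $\|x\|\le\|x\|_1$, with equality if and only if $\ell_0(x)\le k$.*

*(iii) The ball $B_\star$ lies in $[-1,1]^n$, meets every face $F_\sigma$ with $\ell_0(\sigma)=k$, and contains no point with more than $k$ saturated coordinates.*

**Proof.** Under either (i) or (ii), the two norms coincide on $\ell_0^{\le k}$. Then $\|e_i\|=1$ for all $i$, so that $\|\cdot\|\le\|\cdot\|_1$. The set $\varrho(\ell_0^{\le k})$ lies in the $\ell_1$ ball and contains its vertices, so its closed convex hull is that ball. The $\ell_1$ ball meets $S$ in $\{x:\|x\|=\|x\|_1=1\}$. Theorem 1.2 now gives (i) $\Leftrightarrow$ (ii).

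The inequality $\|\cdot\|\le\|\cdot\|_1$ means that $B_\star\subseteq[-1,1]^n$. In that case, $\|x\|=\|x\|_1$ if and only if $B_\star$ meets $F_{\operatorname{sign}x}$. This gives (ii) $\Leftrightarrow$ (iii). $\square$

In particular, the top-$k$ norm is $k$-admissible, and $v(n,k)\le2^n+2n$. By (iii), $v(n,k)$ is also the least number of facets of a centrally symmetric polytope in the cube that touches all faces of codimension $k$ and none of codimension $k+1$.

By the triangle inequality, every $k$-admissible norm satisfies
$$\|x\|\ge\|x_I\|_1-\|x_{I^c}\|_1\qquad\text{for all }x\in\mathbb R^n,\ |I|\le k.\tag{1}$$

### 2.2 Main results

The first result replaces the exponential count of the top-$k$ ball by a linear one.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that $v(n,k)\le4n$ whenever $k\le cn$. Moreover, $v(n,k)\ge4n-2k$ whenever $k\ge2$.*

Thus $v(n,k)\sim4n$ when $2\le k=o(n)$. The upper bound can be read as an exact formulation of the cardinality constraint.

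**Corollary 2.4.** *For $k\le cn$, there is a matrix $D\in\mathbb R^{n\times2n}$ such that, for all $x\in\mathbb R^n$,*
$$\ell_0(x)\le k\iff\min\{\|w\|_1:Dw=x\}=\|x\|_1 .$$

Indeed, take as columns one extreme point from each antipodal pair, completed by zero columns if needed. The minimum is then $\|x\|$, and Proposition 2.2 applies.

Our principal result locates the sparsity ratio at which exponentially many extreme points become necessary.

**Theorem 2.5** (sharp threshold).

*(i) For every $\alpha<\alpha^*$, there is $C$ such that $v(n,k)\le\exp(Cn^{2/3})$ whenever $k\le\alpha n$.*

*(ii) For every $\alpha>\alpha^*$, there is $\varepsilon>0$ such that $v(n,k)\ge\exp(\varepsilon n)$ whenever $k\ge\alpha n$.*

### 2.3 Relationship with neighborly polytopes

Admissibility makes two demands. Any $k$ signed basis vectors with distinct indices must lie on a common proper face of $B$, and no $k+1$ of them may do so.

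The first demand is a form of neighborliness. Linial and Novik [15] obtained centrally symmetric polytopes with $4n$ vertices that are $n/400$-neighborly. The constant $\alpha^*$ appears in a lower bound on neighborliness due to Schneider [18], and as the threshold for Gaussian matrices in [8]. These results do not address the second demand, which is the source of the difficulty here, since the $\ell_1$ ball already meets the first.

Our upper bounds use the null space property to store auxiliary variables in the unsaturated coordinates of a point of the cube. Linear inequalities in these variables then count the saturated coordinates exactly. The storage step recalls coding for memories with defective cells [14].

Theorem 2.5(ii) shows that this mechanism cannot be avoided. From any admissible ball with $e^{o(n)}$ extreme points, its proof extracts a subspace of large dimension that almost has the null space property. Exponential lower bounds on the number of inequalities separating vertices of the cube go back to Jeroslow [12]. In our problem, the polytope is free to choose where it touches each face. We know of no earlier study of $v(n,k)$.

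## 3 Examples of source norms

In §3.1, we construct the norm behind Theorem 2.3. In §3.2 and §3.3, we compare it with two familiar families, for which we do not require agreement with $\ell_1$.

### 3.1 A norm with at most $4n$ extreme points

**Proposition 3.1.** *If some $k$-dimensional subspace of $\mathbb R^n$ has the null space property of order $k$, then $v(n,k)\le4n$.*

**Proof.** For each sign vector $\sigma$ with $\ell_0(\sigma)=k$, let $p^\sigma$ be the polynomial of degree less than $k$ such that
$$p^\sigma(i)=\sigma_i\,\pi^i\qquad\text{for all } i\in\operatorname{supp}\sigma .$$
Lemma A.1 gives a linear map $y\mapsto p_y$, from $\mathbb R^n$ to the polynomials of degree less than $k$, and points $y^\sigma\in\operatorname{ri}F_\sigma$ with $p_{y^\sigma}=p^\sigma$. For $\varepsilon>0$, let
$$Q=\big\{y\in\mathbb R^n:\ |y_i|+\varepsilon\,|p_y(i)-\pi^iy_i|\le1\ \text{ for all } i\in[\![1,n]\!]\big\}.$$
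This is a symmetric neighborhood of $0$, contained in the cube and defined by $4n$ linear inequalities.

At $y^\sigma$, the term multiplied by $\varepsilon$ vanishes for $i\in\operatorname{supp}\sigma$, and $|y^\sigma_i|<1$ for the other indices. Hence $Q$ contains all the points $y^\sigma$ when $\varepsilon$ is small.

Suppose that $y\in Q$ is saturated on a set $I$ of size $k+1$. Then $p_y(i)=\pi^iy_i$ on $I$. The divided differences of order $k$ of $p_y$ vanish, so
$$\sum_{i\in I}\frac{y_i\,\pi^i}{\prod_{j\in I\setminus\{i\}}(i-j)}=0 .$$
Since $y_i=\pm1$ on $I$, this contradicts the transcendence of $\pi$. We conclude by Proposition 2.2(iii). $\square$

The unit ball obtained is the convex hull of the points $\pm e_i\pm g_i$, for some vectors $g_1,\dots,g_n$. Each vertex of the $\ell_1$ ball has been split in two.

### 3.2 Orthant-monotonic norms

Orthant-monotonic norms play a central role in [3, 4], and include the $\ell_p$ and top-$k$ norms. They satisfy $\|x_I\|\le\|x\|$ for all $x$ and $I$. No norm in this class can match Theorem 2.3.

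**Proposition 3.2.** *If $\ell_0^{\le k}$ is Capra-convex for an orthant-monotonic source norm, then $B$ has at least $2^{k+1}$ extreme points.*

**Proof.** Fix $\sigma\in\{-1,1\}^n$. Let $z$ maximize $\langle\sigma,z\rangle$ among the points of $B$ such that $\sigma_iz_i\ge1/\|\sigma\|$ for all $i$. Then $z\in S$ and $\ell_0(z)=n$.

Write $z$ as a convex combination of extreme points, with positive weights. Each of them lies in the closed orthant of $\sigma$, since erasing a coordinate of the wrong sign would improve $z$. By Theorem 1.2, they are not all $k$-sparse.

So each of the $2^n$ closed orthants contains an extreme point with at least $k+1$ nonzero coordinates. Such a point lies in at most $2^{n-k-1}$ of them. $\square$

### 3.3 The $\ell_1$ norm in another basis

A unit ball has at least $2n$ extreme points, with equality exactly for the norms $\|Ax\|_1$ with $A$ invertible. Whereas $4n$ extreme points can handle a sparsity level proportional to $n$, these norms stop at the cube root.

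**Theorem 3.3.** *If $k\le n^{1/3}/30$, then $\ell_0^{\le k}$ is Capra-convex for some source norm whose ball has $2n$ extreme points. If $k^3>32n$, there is no such norm.*

The proof goes through cover-free families, as does support recovery in one-bit compressive sensing [1]. It adapts the Kautz–Singleton construction [13] and a standard counting argument; see [19] for bounds of this type.

## 4 Conclusion

The $\ell_1$ norm can be modified away from the $k$-sparse vectors so that they form a Capra-convex set. Up to a constant sparsity ratio, this only requires doubling the number of extreme points. The cost becomes exponential when the ratio crosses $\alpha^*$.

Two questions remain open. We do not know whether $v(n,k)$ is polynomial for all ratios below $\alpha^*$, nor whether a threshold persists for norms that need not agree with $\ell_1$ on sparse vectors. Also, our constructions for $k$ proportional to $n$ are probabilistic, and we make no claim about their numerical conditioning.

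## A Appendix: proofs

### A.1 Generic lemmas

The first lemma restates the face criterion for centrally symmetric diagrams; see [16] and [15, §3].

**Lemma A.1.** *Assume that a subspace $N\subseteq\mathbb R^n$ has the null space property of order $k$. Let $W$ be a vector space with $\dim W\le\dim N$, and let $w^\sigma\in W$ be given for each sign vector with $\ell_0(\sigma)=k$. Then there are a linear map $L:\mathbb R^n\to W$ and points $y^\sigma\in\operatorname{ri}F_\sigma$ such that $Ly^\sigma=w^\sigma$.*

**Proof.** Identify $W$ with $\mathbb R^r$, and let $L_0$ be a matrix whose rows are $r$ independent vectors of $N$. For $g\ne0$, put $u=L_0^{\top}g\in N\setminus\{0\}$. With $I=\operatorname{supp}\sigma$, we have
$$\max_{y\in F_\sigma}\langle g,L_0y\rangle\ge\|u_{I^c}\|_1-\|u_I\|_1>0 .$$
Hence $0$ lies in the interior of $L_0(F_\sigma)$, and this interior equals $L_0(\operatorname{ri}F_\sigma)$. For $\lambda$ large, we get $w^\sigma/\lambda\in L_0(\operatorname{ri}F_\sigma)$ for every $\sigma$. Take $L=\lambda L_0$. $\square$

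The second lemma is a tool that combines the Gaussian computation behind $\alpha^*$ [8] with a theorem of Forster [9]. That theorem states: if any $d$ of $n\ge d$ given vectors of $\mathbb R^d$ are independent, then, after an invertible linear map, their Euclidean normalizations $\theta_i$ satisfy $\sum_i\theta_i\theta_i^\top=(n/d)\,\mathrm{Id}$.

**Lemma A.2.** *For every $\alpha>\alpha^*$, there are an integer $d\ge1$ and $\delta>0$ such that, for all $n$, every $d$-dimensional subspace $N\subseteq\mathbb R^n$ contains a vector $u\neq0$ with*
$$\|u_I\|_1-\|u_{I^c}\|_1\ge\delta\|u\|_1\qquad\text{for some } I \text{ with } |I|\le\alpha n .$$

**Proof.** Choose $0<t<\sqrt{2\ln2}$ such that $q=\mathbb P(|\xi|>t)<\alpha$, and put $\delta=e^{-t^2/2}-\frac12>0$.

The subspaces satisfying the conclusion form a closed subset of the Grassmannian, so we may take $N$ generic. By Forster's theorem, $N$ then consists of the vectors $u=(\omega_i\langle\theta_i,g\rangle)_i$ for $g\in\mathbb R^d$, where $\omega_i>0$, $\sum_i\omega_i=1$, and the $\theta_i$ are as above.

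Let $g$ be standard Gaussian. Put $I=\{i:|\langle\theta_i,g\rangle|>t\}$ and
$$X=\|u_I\|_1-\|u_{I^c}\|_1-\delta\|u\|_1 .$$
Since $\mathbb E\big[|\xi|\mathbf 1_{|\xi|>t}\big]=e^{-t^2/2}\sqrt{2/\pi}$, we have $\mathbb EX=\delta\sqrt{2/\pi}$. Also $\mathbb EX^2\le4\,\mathbb E\|u\|_1^2\le4$. The Cauchy–Schwarz inequality gives $\mathbb P(X>0)\ge\delta^2/(2\pi)$.

The function $\mathbf 1_{|\cdot|>t}$ is even, so its Hermite expansion has no term of degree one. The covariance of $\mathbf 1_{i\in I}$ and $\mathbf 1_{j\in I}$ is therefore at most $\langle\theta_i,\theta_j\rangle^2$. Summing gives $\operatorname{Var}|I|\le n^2/d$, whence
$$\mathbb P(|I|>\alpha n)\le\frac1{d(\alpha-q)^2}.$$
For $d$ large, this is less than $\delta^2/(2\pi)$. Then some $g$ satisfies both $X>0$ and $|I|\le\alpha n$. $\square$

The third lemma provides a Turán system, that is, a family of sets with property (a) below, which has few distinct minima inside any $k$-set.

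**Lemma A.3.** *Let $c\in(0,1)$ and $t=\lceil n^{2/3}\rceil$. For $n$ large and $k\ge cn$, there is a family $\mathcal T$ of at most $3n(2/c)^{2t}$ subsets of $[\![1,n]\!]$, each of size $2t$, such that:*

*(a) every set of size $k+1$ contains a member of $\mathcal T$;*

*(b) for every set $I$ of size $k$, the set $\Lambda(I)=\{\min T:T\in\mathcal T,\ T\subseteq I\}$ has at most $2t$ elements.*

**Proof.** Select each set of size $2t$ independently, with probability $n/\binom{k+1}{2t}$, which is at most $1$ for $n$ large. Then (a) fails with probability at most $2^ne^{-n}$.

The expected size of $\mathcal T$ is at most $n\big(n/(k+1-2t)\big)^{2t}\le n(2/c)^{2t}$. So the size bound fails with probability at most $1/3$.

The expected number of members inside a given set of size $k+1-t$ is
$$\mu\le n\Big(1-\frac t{k+1}\Big)^{2t}\le ne^{-2t^2/n}.$$
That set contains $t$ or more members with probability at most $\mu^t\le n^te^{-2n}$. Since $2^nn^te^{-2n}\to0$, some family satisfies (a) and the size bound, and has fewer than $t$ members inside each set of size $k+1-t$.

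Now let $|I|=k$. A member contained in $I$ either has its minimum among the $t-1$ smallest elements of $I$, or lies inside the remaining $k+1-t$ elements. This proves (b). $\square$

### A.2 Proof of Theorem 2.3

Theorem 1.1 with $\alpha=1/5$ holds for some $\gamma>0$ and all $n\ge n_0$. Put $c=\min(1/5,\gamma,1/n_0)$. If $1\le k\le cn$, then $n\ge n_0$ and Proposition 3.1 applies. This proves the upper bound.

For the lower bound, let $k\ge2$, and consider a $k$-admissible ball with a finite set $V$ of $2m$ extreme points. Write each $e_i$ as a convex combination, with positive weights, of a subset $V_i\subseteq V$. If $y\in B_\star$ and $y_i=\pm1$, then $\langle a,y\rangle=y_i$ for all $a\in V_i$. Any two coordinates can be saturated in $B_\star$ with arbitrary signs. Hence the $2n$ sets $\pm V_i$ are pairwise disjoint.

Let $E$ be the space of vectors $y$ such that $a\mapsto\langle a,y\rangle$ is constant on each $V_i$ and vanishes on $V\setminus\bigcup_i(V_i\cup-V_i)$. It is defined by
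$$\sum_i(|V_i|-1)+\Big(m-\sum_i|V_i|\Big)=m-n$$
equations, so $\dim E\ge2n-m$.

For $y\in E$, the constant value on $V_i$ is $y_i$. Therefore $E\cap[-1,1]^n\subseteq B_\star$. An extreme point of $E\cap[-1,1]^n$ has at least $\dim E$ saturated coordinates. By Proposition 2.2, we get $2n-m\le k$, that is, $|V|\ge4n-2k$. $\square$

### A.3 Proof of Theorem 2.5(i)

By Theorem 2.3 and the bound $v(n,k)\le2^n+2n$, we may assume that $n$ is large and $cn\le k\le\alpha n$. Take $\gamma$ from Theorem 1.1, and $t$ and $\mathcal T$ from Lemma A.3.

Put $m=\lfloor\gamma n/(2t)\rfloor$. Partition $[\![1,n]\!]$ into blocks $J_1,\dots,J_m$ of size at most $h=\lceil n/m\rceil=O(t)$. Let $W$ be the space of $m$-tuples of polynomials of degree less than $2t$, so that $\dim W\le\gamma n$.

For a sign vector $\sigma$ whose support $I$ has size $k$, Lemma A.3(b) allows us to choose $(p_1^\sigma,\dots,p_m^\sigma)\in W$ with
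$$p_j^\sigma(i)=\sigma_i\,|I\cap J_j|\qquad\text{for all } i\in\Lambda(I),\ j\in[\![1,m]\!].\tag{2}$$
Lemma A.1 gives a linear map $y\mapsto(p_{1,y},\dots,p_{m,y})$ and points $y^\sigma\in\operatorname{ri}F_\sigma$ that it sends to these tuples.

For a sign vector $\tau$, put $\Delta_\tau(y)=\ell_0(\tau)-\langle\tau,y\rangle$. On the cube, this function is nonnegative and vanishes exactly on $F_\tau$. Given $M>0$, let $Q$ be the set of $y\in[-1,1]^n$ such that
$$\ell_0(\nu)-\tau_i\,p_{j,y}(i)\le M\big(\Delta_\tau(y)+\Delta_\nu(y)\big),\tag{3}$$
$$\tau_i\sum_{j=1}^m p_{j,y}(i)-k\le M\Delta_\tau(y).\tag{4}$$
Here $\tau$ ranges over the sign vectors whose support belongs to $\mathcal T$, and $i=\min\operatorname{supp}\tau$. In (3), $j$ ranges over $[\![1,m]\!]$ and $\nu$ over the sign vectors supported in $J_j$, including $0$.

The number of inequalities is at most $2n+|\mathcal T|\,2^{2t}(1+m3^h)=e^{O(t)}$. They are invariant under $(y,\tau,\nu)\mapsto(-y,-\tau,-\nu)$, so $Q=-Q$. For $M$ large, $Q$ has the following three properties.

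- *It is a neighborhood of $0$.* Indeed $\Delta_\tau(0)>0$, so all the inequalities are strict at $0$.

- *It contains every $y^\sigma$.* Only the inequalities whose right-hand side vanishes at $y^\sigma$ need checking. For these, $\sigma$ agrees with $\tau$ on $\operatorname{supp}\tau$, so $i\in\Lambda(I)$. By (2), we get $\tau_ip_j^\sigma(i)=|I\cap J_j|$. This gives (4). It also gives (3), because $\Delta_\nu(y^\sigma)=0$ forces $\operatorname{supp}\nu\subseteq I\cap J_j$.

- *No $y\in Q$ has more than $k$ saturated coordinates.* Otherwise, Lemma A.3(a) provides $\tau$ with $\Delta_\tau(y)=0$. Let $\nu^j$ record the saturated coordinates of $y$ in $J_j$, with their signs. Then (3) and (4) give $\sum_j\ell_0(\nu^j)\le\tau_i\sum_jp_{j,y}(i)\le k$, a contradiction.

By Proposition 2.2, $Q$ is the dual ball of a $k$-admissible norm. $\square$

### A.4 Proof of Theorem 2.5(ii)

We first separate a few random points of the cube from $B_\star$. When there are few extreme points, the separating vector can be correlated with the random signs only on a small set of coordinates.

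**Lemma A.4.** *Consider a $k$-admissible norm whose ball has a finite set $V$ of extreme points. Let $0<\eta<\kappa<1$, $\beta>0$ and an integer $p\ge1$ satisfy*
$$p\,|V|^{p+1}(4n+1)^{p+2}e^{-\eta^2\beta n/2}+e^{-2\beta^2n}<1.\tag{5}$$
*Let $R\subseteq[\![1,n]\!]$ satisfy $\kappa|R|\ge k+\beta n$, and let $Z\subseteq[-1,1]^n$ satisfy $1\le|Z|\le p$. Then there are $a\in B$ and $T\subseteq R$, with $|T|\le\beta n$, such that*
$$1<\|a_T\|_1+(1-\kappa)\langle a_{R\setminus T},z\rangle+\eta\|a_{R\setminus T}\|_1\qquad\text{for all } z\in Z.\tag{6}$$

**Proof.** For $a\in\mathbb R^n$ and $\lambda\ge0$, let $s(a,\lambda)$ be the sign vector whose $i$th entry is $\operatorname{sign}a_i$ if $i\in R$ and $|a_i|>\lambda$, and is $0$ otherwise. Let $\mathcal S$ be the set of all these vectors, for $a$ a linear combination of $p+1$ points of $V$.

Once the $p+1$ points are fixed, $s(a,\lambda)$ is determined by the signs of the $2n$ linear forms $a_i\pm\lambda$ in $p+2$ variables. An arrangement of $m$ hyperplanes in $\mathbb R^r$ has at most $(2m+1)^r$ faces. Hence $|\mathcal S|\le|V|^{p+1}(4n+1)^{p+2}$.

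Take independent variables $\zeta_i$, for $i\in R$, equal to $1$, $-1$ and $0$ with probabilities $\kappa/2$, $\kappa/2$ and $1-\kappa$. For $z\in Z$, define
$$y^z_i=\begin{cases}\zeta_i&\text{if } i\in R,\ \zeta_i\neq0,\\ z_i&\text{if } i\in R,\ \zeta_i=0,\\ 0&\text{if } i\notin R.\end{cases}$$
Then $\mathbb Ey^z=(1-\kappa)z_R$. By Hoeffding's inequality and (5), there is an outcome in which more than $k$ of the $\zeta_i$ are nonzero and
$$\langle s,y^z\rangle\le(1-\kappa)\langle s,z\rangle+\eta\|s\|_1\qquad\text{for all } z\in Z \text{ and all } s\in\mathcal S \text{ with } \ell_0(s)>\beta n.\tag{7}$$

Fix such an outcome. Every point of the convex hull of the $y^z$ has more than $k$ saturated coordinates, so this hull misses $B_\star$. By the minimax theorem, some $a\in B$ satisfies $\langle a,y^z\rangle>1$ for all $z\in Z$. By Carathéodory's theorem, applied to the image of $B$ in $\mathbb R^Z$, we may take $a$ to be a convex combination of $p+1$ points of $V$.

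Let $\lambda_0\ge0$ be the least number such that $T=\operatorname{supp}s(a,\lambda_0)$ has at most $\beta n$ elements. Put $w=\int_0^{\lambda_0}s(a,\lambda)\,d\lambda$. This vector equals $a$ on $R\setminus T$, equals $\lambda_0\operatorname{sign}a$ on $T$, and vanishes outside $R$. Integrating (7) over $0\le\lambda<\lambda_0$ gives
$$1<\langle a,y^z\rangle\le\big(\|a_T\|_1-\|w_T\|_1\big)+(1-\kappa)\langle w,z\rangle+\eta\|w\|_1 .$$
The coordinates in $T$ contribute at most $(1-\kappa+\eta)\|w_T\|_1\le\|w_T\|_1$ to the last two terms. This proves (6). $\square$

We now prove the theorem by contradiction. If it fails, there is a sequence of $k$-admissible norms with $\ln|V|/n\to0$ and $k/n\to\bar\alpha>\alpha^*$. Since $|V|\ge2n$, we have $n\to\infty$.

**Step 1: reduction to $\bar\alpha\le1/2$.** No $\sigma\in\{-1,1\}^n$ belongs to $B_\star$, so $\langle a,\sigma\rangle>1$ for some $a\in V$. With $I=\{i:a_i\sigma_i>0\}$, this reads $\|a_I\|_1-\|a_{I^c}\|_1>\|a\|$. By (1), we get $|I|>k$. For $k\ge n/2$, Hoeffding's inequality bounds the proportion of such $\sigma$ for each $a$, and gives
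$$|V|\ge\exp\big((2k-n)^2/(2n)\big).$$
Hence $\bar\alpha\le1/2$.

**Step 2: choice of constants.** Fix $\alpha_1$ with $\max(\alpha^*,2\bar\alpha/3)<\alpha_1<\bar\alpha$, and put $\kappa=3\alpha_1/2$. Then $\kappa>\bar\alpha$ and $0.35<\kappa<0.75$. Take $d$ and $\delta$ from Lemma A.2 applied to $\alpha_1$, and put $q=42^d$. Choose, in this order, $\eta>0$, an integer $p$ and $\beta>0$ such that
$$\eta\le0.01,\qquad4\eta\,41^d<\delta,\qquad p\ge2q^2/\eta,\qquad(p+1)\beta<\min(\bar\alpha-\alpha_1,\ \kappa-\bar\alpha).$$
These constants do not depend on $n$. We fix a term of the sequence for which (5) holds, together with
$$\kappa n-p\beta n\ge k+\beta n,\qquad p\beta n+\lceil\alpha_1n\rceil\le k.\tag{8}$$

**Step 3: many well separated vectors.** For $j=1,\dots,p$ in turn, apply Lemma A.4 with
$$R=(T_1\cup\dots\cup T_{j-1})^c,\qquad Z=Z_j=\{0\}\cup\{-\operatorname{sign}a^l:l<j\}.$$
This is allowed by (8). We obtain points $a^j\in B$ and pairwise disjoint sets $T_j$. Put
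$$T=T_1\cup\dots\cup T_p,\qquad u^j=a^j_{T^c},\qquad m_j=\|a^j_{T\setminus T_j}\|_1 .$$
From (6), we get
$$1<\|a^j_{T_j}\|_1+(1-\kappa+\eta)m_j+(1-\kappa)\langle u^j,z\rangle+\eta\|u^j\|_1\qquad\text{for all } z\in Z_j,\tag{9}$$
and, taking $z=0$ in (6),
$$\|a^j\|\le1<\|a^j_{T_j}\|_1+\eta\big(m_j+\|u^j\|_1\big).\tag{10}$$

By (8), we may apply (1) to the union of $T$ and the indices of the $\lceil\alpha_1n\rceil$ largest absolute values of $u^j$. This gives
$$1\ge\|a^j_{T_j}\|_1+m_j-(1-2\alpha_1)\|u^j\|_1 .$$
Combining this with (9), and using $\alpha_1/2-\eta>0.1$, we find
$$(\kappa-\eta)m_j-(1-\kappa)\langle u^j,z\rangle<(1-2\alpha_1+\eta)\|u^j\|_1\le(0.9-\kappa)\|u^j\|_1 .$$
For $z=0$, this shows that $u^j\ne0$ and $m_j\le2\|u^j\|_1$. For $z=-\operatorname{sign}a^l$ with $l<j$, it gives $\langle u^j,\operatorname{sign}a^l\rangle\le0.9\|u^j\|_1$, whereas $\langle u^l,\operatorname{sign}a^l\rangle=\|u^l\|_1$.

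Now rescale each $a^j$ by a positive factor so that $\|u^j\|_1=1$. Together with (10), the above bounds become
$$\|a^j\|\le\|a^j_{T_j}\|_1+3\eta,\qquad\sum_{l\ne j}\|a^j_{T_l}\|_1\le2,\qquad\|u^j-u^l\|_1\ge0.1\quad(j\ne l).\tag{11}$$

**Step 4: selection of $d$ vectors.** We first use a finite form of Rosenthal's disjointification argument [17]. For a uniformly random set $J\subseteq[\![1,p]\!]$ of size $q$, the left-hand side below has mean at most $2q^2/p\le\eta$, by (11). So we can fix $J$ with
$$\sum_{j,l\in J,\ j\ne l}\|a^j_{T_l}\|_1\le\eta.\tag{12}$$

No subspace of dimension $d'<d$ lies within $\ell_1$ distance $1/40$ of all the $u^j$ with $j\in J$. Otherwise, it would contain $q$ points of norm at most $41/40$, at mutual distances at least $1/20$. Comparing volumes would then give $q\le42^{d'}$.

We can therefore select $d$ indices of $J$, renumbered $1,\dots,d$, such that each $u^j$ is at distance more than $1/40$ from the span of the preceding ones. For $g\in\mathbb R^d$, the partial sums $U_j=\sum_{l\le j}g_lu^l$ satisfy $|g_j|\le40\|U_j\|_1$, and hence $\|U_{j-1}\|_1\le41\|U_j\|_1$. It follows that
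$$\|g\|_1\le41^d\,\Big\|\sum_{j\le d}g_ju^j\Big\|_1.\tag{13}$$

**Step 5: contradiction.** Apply Lemma A.2 to the span of $u^1,\dots,u^d$. It gives a vector $u=\sum_{j\le d}g_ju^j\neq0$ and a set $I$ with $|I|\le\alpha_1n$. Put $x=\sum_{j\le d}g_ja^j$, so that $x_{T^c}=u$. By (11) and (12),
$$\|x\|\le\sum_{j\le d}|g_j|\,\|a^j_{T_j}\|_1+3\eta\|g\|_1\le\|x_T\|_1+4\eta\|g\|_1 .$$
By (8), we may apply (1) to $T\cup I$, which gives
$$\|x\|\ge\|x_T\|_1+\|u_I\|_1-\|u_{I^c}\|_1\ge\|x_T\|_1+\delta\|u\|_1 .$$
With (13), these two inequalities yield $\delta\le4\eta\,41^d$, contrary to the choice of $\eta$. $\square$

### A.5 Proof of Theorem 3.3

Consider a norm $\|Ax\|_1$, with $A$ invertible. A convex combination of unit vectors, with positive weights, lies on $S$ if and only if no row of $A$ is positive at one of these vectors and negative at another.

**Construction.** Let $k\le n^{1/3}/30$. Choose a prime $q$ with $n^{1/3}/2<q\le n^{1/3}$, so that $q>15k$ and $q^3\le n\le q^4$. Choose distinct polynomials $f_1,\dots,f_n$ of degree at most $3$ over $\mathbb F_q$. For each $t\in\mathbb F_q$ and each pair $\{a,b\}$ of distinct elements of $\mathbb F_q$, form the two rows
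$$\big(\mathbf 1_{f_i(t)=a}\pm\mathbf 1_{f_i(t)=b}\big)_{i\in[\![1,n]\!]}.$$
Complete these $q^2(q-1)$ rows by zero rows into a square matrix $A_0$. Choose $\lambda$ such that $A=A_0+\lambda\,\mathrm{Id}$ is invertible.

Let $x,x'\in\ell_0^{\le k}$ have supports that are not nested, with union $U$. Pick $i\in\operatorname{supp}x\setminus\operatorname{supp}x'$ and $j\in\operatorname{supp}x'\setminus\operatorname{supp}x$. Two of the polynomials agree in at most three points. So, for all but at most $12k$ values of $t$, each of $f_i(t)$ and $f_j(t)$ occurs only once in $(f_l(t))_{l\in U}$.

Each such $t$ provides a row of $A_0$ that takes strictly opposite signs at $x$ and $x'$. There are more than $2k$ of these rows, so one of them has its index outside $U$. The corresponding row of $A$ takes the same values at $x$ and $x'$.

The set $\varrho(\ell_0^{\le k})$ is compact. Hence a point of $S\cap\overline{\operatorname{co}}\,\varrho(\ell_0^{\le k})$ is a convex combination of $k$-sparse unit vectors. By the above, their supports are pairwise nested, so the point is $k$-sparse. Theorem 1.2 shows that $\ell_0^{\le k}$ is Capra-convex.

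**Obstruction.** Suppose that $\ell_0^{\le k}$ is Capra-convex for $\|Ax\|_1$. To prove that $k^3\le32n$, we may assume $k\ge4$, and hence $n\ge5$.

We claim that, for every pair $P=\{i,j\}$ and every set $J\subseteq P^c$ with $|J|\le k-1$, the support of some row contains $P$ and avoids $J$. We may take $|J|=k-1$. Choose $z$ with support $J$, at which every row whose support meets $J$ is nonzero. The midpoint of $\varrho(z+\varepsilon e_i)$ and $\varrho(z+\varepsilon e_j)$ has $k+1$ nonzero coordinates, so it is not on $S$. Some row thus takes strictly opposite signs at these two points. For small $\varepsilon>0$, this row is as claimed.

Put $h=\lfloor k/2\rfloor$. Choose uniformly a set $U$ of size $h+2$, and then a pair $P\subseteq U$. Call a row *isolating* if its support meets $U$ exactly in $P$. A given row is isolating with probability at most $1/\binom{h+2}2\le8/k^2$.

With probability at least $1-n/\binom n2\ge1/2$, the pair $P$ is not itself the support of a row. In that case, there are at least $k-h\ge k/2$ isolating rows. Otherwise, adding to $U\setminus P$ one index outside $P$ from the support of each isolating row would give a set $J$ contradicting the claim.

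Taking the expected number of isolating rows, we obtain $k/4\le8n/k^2$, that is, $k^3\le32n$. $\square$

## References

[1] J. Acharya, A. Bhattacharyya and P. Kamath. Improved bounds for universal one-bit compressive sensing. In *IEEE International Symposium on Information Theory*, 2017.

[2] J.-P. Chancelier and M. De Lara. Hidden convexity in the $\ell_0$ pseudonorm. *Journal of Convex Analysis*, 28(1):203–236, 2021.

[3] J.-P. Chancelier and M. De Lara. Capra-convexity, convex factorization and variational formulations for the $\ell_0$ pseudonorm. *Set-Valued and Variational Analysis*, 30:597–619, 2022.

[4] J.-P. Chancelier and M. De Lara. Orthant-strictly monotonic norms, generalized top-$k$ and $k$-support norms and the $\ell_0$ pseudonorm. *Journal of Convex Analysis*, 30(3):743–769, 2023.

[5] J.-P. Chancelier, M. De Lara, A. Deza and L. Pournin. Geometry of sparsity-inducing norms. arXiv:2501.08651, 2025.

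[6] J.-P. Chancelier, M. De Lara, A. Le Franc and S. Rakotomandimby. What are Capra-convex sets? arXiv:2509.06392, 2025.

[7] A. Deza, J.-B. Hiriart-Urruty and L. Pournin. Polytopal balls arising in optimization. arXiv:2011.05607, 2020.

[8] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. In *Proceedings of the 39th ACM Symposium on Theory of Computing*, 2007.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] J. Gotoh, A. Takeda and K. Tono. DC formulations and algorithms for sparse optimization problems. *Mathematical Programming*, 169:141–176, 2018.

[12] R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

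[13] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[14] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2):52–60, 1974.

[15] N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete & Computational Geometry*, 36:273–281, 2006.

[16] P. McMullen and G. C. Shephard. Diagrams for centrally symmetric polytopes. *Mathematika*, 15:123–138, 1968.

[17] H. P. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Mathematica*, 37:13–36, 1970.

[18] R. Schneider. Neighbourliness of centrally symmetric polytopes in high dimensions. *Mathematika*, 22:176–181, 1975.

[19] D. R. Stinson, R. Wei and L. Zhu. Some new bounds for cover-free families. *Journal of Combinatorial Theory, Series A*, 90:224–234, 2000.
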